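# Compact linear descriptions of ASTS orientations: a dichotomy at a single crossing

Claude

*Autonomous unpublished manuscript*

**Abstract**

ASTS (acyclic source-transshipment-sink) orientations are a combinatorial relaxation of the flow directions in potential-driven networks. The model of Becker and Hiller attains their convex hull by enumerating them, which can take exponential space. We determine, for every minor-closed class of graphs, whether this convex hull has a compact linear description. The class restricts the *extended graph*, which is the network together with a supersource, a supersink and an edge between them. If the class omits some graph that can be drawn with at most one crossing, we construct an exact extended formulation of quadratic size in polynomial time. Otherwise, some networks with $m$ edges require size $2^{\Omega(\sqrt m/\log m)}$, and linear optimization is strongly NP-hard. Both lower bounds hold already for planar networks with one source and one sink. We also give polynomial-size formulations for networks drawn in a disc whose terminals form a bounded number of groups on the boundary.

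## 1 Introduction

Gas and water networks are commonly modelled by potential-driven flows. Each node $u$ has a potential $\pi_u$, and the flow $q_{uv}$ through a pipe satisfies

$$\pi_u-\pi_v=\phi_{uv}(q_{uv}),$$

where $\phi_{uv}(q)$ has the sign of $q$. Such a flow never runs around a cycle, but the usual relaxations of these equations lose this property.

Becker and Hiller [BH20] restore it by means of *ASTS orientations*. These are acyclic orientations in which every source has an out-arc, every sink has an in-arc, and every transshipment node has both. Their model selects one orientation from an explicit list. Its linear relaxation is therefore the convex hull of the ASTS orientations, which is the strongest linear description possible. The price is the length of the list: in their computations, a region is abandoned once 2000 orientations have been found. This raises the question of which networks allow the same strength with a linear program of polynomial size.

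**Our contribution** We answer this question for all minor-closed classes. Let $G^+$ be the extended graph of a network with graph $G=(V,E)$ (Definition 2), and let $\mathcal C$ be a minor-closed class. Our main result, Theorem 5, gives the following alternative for the networks with $G^+\in\mathcal C$.

- If $\mathcal C$ omits some graph of crossing number at most one, the convex hull of the ASTS orientations has an extended formulation of size $O(|E|^2)$, computable in polynomial time. Examples are the planar, the $K_5$-minor-free and the $K_{3,3}$-minor-free graphs, and the graphs of bounded treewidth.
- Otherwise, size $2^{\Omega(\sqrt{|E|}/\log|E|)}$ is needed for some networks, and linear optimization is strongly NP-hard. Examples are the toroidal, the projective-planar and the $K_6$-minor-free graphs.

The size bound needs no complexity assumption. The hard networks are planar and have a single source and a single sink (Theorem 4). So planarity of the network does not suffice, and the position of the terminals is decisive. If a connected network is drawn in a disc and its terminals form at most $k$ groups on the boundary, for fixed $k\ge2$, we obtain size $O(|E|^{\lfloor k/2\rfloor+1})$ (Theorem 3).

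Two observations drive the proofs. First, a subnetwork attached at three nodes has at most twelve possible behaviours, whether or not it is planar. These can be arranged in a cycle, so that the whole subnetwork acts as one integer variable in a system of monotone inequalities. Second, a single edge that separates the source from the sink can close many different cycles, and these can encode the edges of an arbitrary graph.

**Related work** Habeck and Pfetsch [HP22] study related polytopes in which zero flow is a third direction. ASTS orientations generalize bipolar orientations [dFOR95]. Frati et al. [FKP⁺14] complete partial orientations to upward planar ones for special classes of plane graphs. Binucci et al. [BDP22] give an integer program for planar bipolar orientations with few transitive edges. Király and Pálvölgyi [KP18] prove hardness for acyclic orientations with stronger degree requirements. We are not aware of earlier work on the extension complexity of bipolar or ASTS orientations.

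Several of our tools are known. The use of angles and height functions for plane orientations goes back to [dFOR95, OdM94, Pro93, Fel04], and identity (1) is the index formula of Glass [Gla73]. Eppstein and Mumford [EM09] constrain rectangular layouts by forbidding residues of such heights. The linearization of monotone two-variable inequalities is that of Hochbaum and Naor [HN94]. Gluing polytopes along indicator variables is due to Margot [Mar94]. Skeletons come from [BH20], and our Lemma 2 is a variant of their Theorem 3.

## 2 ASTS polytopes and their basic properties

Parallel edges have the same direction in every acyclic orientation, so we assume that networks are simple graphs.

**Definition 1** A *network* $N$ is a graph $G=(V,E)$ without isolated nodes, with $V\ne\emptyset$ partitioned into sources, sinks, transshipment nodes and free nodes. An *ASTS orientation* is an acyclic orientation of $G$ in which every source has an out-arc, every sink has an in-arc, and every transshipment node has both. Sources and free nodes are *in-nodes*. Sinks and free nodes are *out-nodes*. A *terminal* is an in-node or an out-node. □

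**Definition 2** Fix a reference direction for each edge, and encode an orientation by the vector $x\in\{0,1\}^E$ of the edges that follow it. The *ASTS polytope* $P(N)$ is the convex hull of the vectors of all ASTS orientations.

The *extended graph* $G^+$ arises from $G$ by adding a node $s$ adjacent to all in-nodes, a node $t$ adjacent to all out-nodes, and the edge $st$. □

An *extended formulation* of a polytope is a linear system whose solution set projects onto the polytope. Its *size* is the number of inequalities. Passing to a face or a projection does not increase the minimum size. By a theorem of Balas [Bal98], formulations of sizes $s_1,\dots,s_q$ for $q$ polytopes can be combined in polynomial time into one of size $O(\sum_i(s_i+1))$ for the convex hull of their union.

We will need to describe how a part of a network looks from the outside.

**Definition 3** A *piece* $(H,X)$ is a nonempty graph $H$ without isolated nodes, together with a *boundary* $X\subseteq V(H)$. An orientation of $H$ is *admissible* if it is acyclic and every node outside $X$ has an in-arc and an out-arc. Its *skeleton* is the digraph on $X$ with an arc $uv$ whenever $u\neq v$ and there is a directed $u$–$v$ path.

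A *pattern* on $X$ is an acyclic transitive digraph on $X$ without isolated nodes. The *sign* of a node in a digraph is $+$ if it has only out-arcs, $-$ if it has only in-arcs, and $0$ if it has both. □

There are two patterns on two nodes. There are twelve on three nodes, namely six linear orders and six patterns with two arcs. These correspond bijectively to the sign vectors that contain both $+$ and $-$.

**Lemma 1** *Consider an admissible orientation of a piece $(H,X)$.*

*(i) Its skeleton is a pattern, and every node of $X$ has the same sign in the skeleton as in the orientation.*

*(ii) We have $|X|\ge2$, and $H$ is connected if $|X|\le3$.* □

PROOF Every arc lies on a maximal directed path. The ends of this path are distinct, and they lie in $X$ because one has no in-arc and the other no out-arc. This gives (i). It also shows that every component of $H$ contains two nodes of $X$, which gives (ii). ■

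**Remark 1** Suppose that $N$ has an in-node and an out-node, which is necessary for $P(N)\neq\emptyset$. Direct the new edges of $G^+-st$ away from $s$ and towards $t$. By the definitions, this identifies the ASTS orientations of $N$ with the admissible orientations of the piece $(G^+-st,\{s,t\})$ whose skeleton is the arc from $s$ to $t$. □

## 3 Decomposition results for ASTS polytopes

**Definition 4** A *splitting* of a piece $(H,X)$ is a list of pieces $(H_1,X_1),\dots,(H_r,X_r)$, called its *parts*, with two properties:

- the edge sets of the $H_i$ partition $E(H)$;
- $X_i$ consists of the nodes of $H_i$ that lie in $X$ or in another part.

We write $W=\bigcup_iX_i$, so that $X\subseteq W$.

A tuple $(\sigma_1,\dots,\sigma_r)$ of patterns on $X_1,\dots,X_r$ is *compatible* if the union $U$ of these digraphs is acyclic and every node of $W\setminus X$ has an in-arc and an out-arc in $U$. The *result* of a compatible tuple is the skeleton of $U$ on $X$. □

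By the proof of Lemma 1, the result is a pattern, and the nodes of $X$ have the same signs in it as in $U$.

**Lemma 2** *An orientation of $H$ is admissible if and only if its restrictions to the parts are admissible and their skeletons form a compatible tuple. In this case its skeleton is the result of the tuple.* □

PROOF A node outside $W$ lies outside $X$ and has all its edges in one part. Hence the restrictions of an admissible orientation are admissible.

Now assume that all restrictions are admissible, and let $U$ be the union of their skeletons. A directed walk between nodes of $W$ decomposes into directed paths, each joining two boundary nodes of one part. Thus reachability within $W$ is the same in $H$ and in $U$. A directed cycle of $H$ cannot lie in a single part, so it meets $W$. Therefore $H$ is acyclic if and only if $U$ is. Finally, Lemma 1(i) shows that each node of $W$ has the same sign in $H$ and in $U$. ■

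**Definition 5** Let $\chi(\sigma)$ be the unit vector of a pattern $\sigma$, indexed by all patterns on the same set. The *local polytope* of a splitting is the convex hull of the vectors $(\chi(\sigma),\chi(\sigma_1),\dots,\chi(\sigma_r))$, where $(\sigma_1,\dots,\sigma_r)$ is a compatible tuple with result $\sigma$.

A *decomposition* of $(H,X)$ is a rooted tree of pieces with root $(H,X)$. The children of each inner node form a splitting of it with $r\geq 2$. Each leaf is a single edge with both ends in its boundary. □

The two patterns of a leaf are the two directions of its edge. The next theorem shows that local polytopes can be combined without loss.

**Theorem 1** *Given a decomposition of $(H,X)$, introduce a vector $y^p$ for each piece $p$, indexed by the patterns on its boundary. For each inner node $p$ with children $p_1,\dots,p_r$, require that $(y^p,y^{p_1},\dots,y^{p_r})$ lies in the local polytope. The solution set is the convex hull of the vectors $(\chi(\sigma_p))_p$, where the $\sigma_p$ are the skeletons of the restrictions of an admissible orientation of $H$.* □

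PROOF These vectors are solutions by Lemma 2.

Conversely, let $y$ be a solution. At each inner node, write the local part of $y$ as a probability distribution on compatible tuples. Draw a tuple at the root. Then proceed downwards: when an inner node has received the pattern $\sigma$, draw its tuple conditionally on the result being $\sigma$. By induction from the root, the pattern of each piece $p$ has distribution $y^p$.

The patterns of the leaves define an orientation of $H$. By Lemma 2 and induction from the leaves, its restriction to each piece is admissible and has the drawn pattern as its skeleton. Hence $y$ is an expectation of vectors of the stated form. ■

## 4 Compact formulations for planar splittings

**Definition 6** The *incidence graph* $I$ of a splitting has node set $W\cup\{1,\dots,r\}$ and joins each index $i$ to the nodes of $X_i$. The splitting is *planar* if every $X_i$ has two or three nodes, $I$ is connected, and $I$ is given with a plane drawing in which $X$ lies on the outer face $f_0$. □

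We fix a planar splitting with $|X|\le k$, where $k\ge2$ is a constant. Let $\Lambda$ consist of the nodes in $W$ and the faces of $I$. Then $|\Lambda|=O(r)$.

### 4.1 Profiles

To any tuple of patterns, compatible or not, we associate a connected plane digraph $D$. It is obtained by replacing the star of $I$ at each index $i$ as follows.

- If $|X_i|=2$, use the single arc of $\sigma_i$.
- If $\sigma_i$ is a linear order on three nodes, use the transitive triangle $\sigma_i$, drawn close to the star.
- If $\sigma_i$ has two arcs, keep the star. Direct its edges from the nodes of sign $+$ to the centre, and from the centre to the nodes of sign $-$.

Each replacement is admissible with skeleton $\sigma_i$. By Lemma 2, whose proof allows parallel arcs, the tuple is compatible if and only if $D$ is admissible with boundary $X$. The faces of $D$ are those of $I$ and the interiors of the new triangles.

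Call an angle of $D$ *mixed* if it lies between an in-arc and an out-arc of its node. For a node $v$, let $\nu(v)$ be the number of mixed angles at $v$. For a face $f$, let $\nu(f)$ be the number of non-mixed angles in $f$. Both numbers are even, since they count changes of direction around $v$ and along the boundary walk of $f$, respectively.

Every angle is counted exactly once, and there are $2|E(D)|$ angles. Star centres and new triangles have $\nu=2$. Euler's formula therefore gives

$$\sum_{\lambda\in\Lambda}(\nu(\lambda)-2)=-4. \tag{1}$$

We call $(\nu(\lambda))_{\lambda\in\Lambda}$ the *profile* of the tuple.

**Lemma 3** *One can list in polynomial time a set $\mathcal N$ of $O(r^{\lfloor k/2\rfloor-1})$ even vectors such that a tuple is compatible if and only if its profile lies in $\mathcal N$.* □

PROOF Let $\mathcal N$ consist of the nonnegative even vectors $\nu$ that satisfy (1), are positive outside $X$, and have $\nu(f_0)\ge j$, where $j$ is the number of zero entries of $\nu$.

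$\Longrightarrow$ Let the tuple be compatible. A node with $\nu=0$ lacks an in-arc or an out-arc, so it lies in $X$. No face has $\nu=0$, because its boundary would be a closed directed walk. Each node with $\nu=0$ lies on the outer face and contributes a non-mixed angle to it. Hence the profile lies in $\mathcal N$.

$\Longleftarrow$ Let the profile lie in $\mathcal N$. Then every node of $D$ outside $X$ has an in-arc and an out-arc. Suppose that $D$ has a directed cycle, and choose one, $C$, enclosing as few faces as possible. Its interior is not a face, since all faces have $\nu>0$. So there is an arc inside $C$.

The nodes strictly inside $C$ are not in $X$. We can thus extend this arc forwards and backwards until we meet $C$ or repeat a node. This yields either a directed cycle inside $C$, or a directed path through the interior between two distinct nodes of $C$. Such a path forms a directed cycle with one of the two segments of $C$. In both cases the new cycle encloses fewer faces, a contradiction.

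It remains to count $\mathcal N$. There are at most $2^k$ choices for the set of zero entries. By (1), the sum of $\nu(\lambda)-2$ over the positive entries with $\lambda\neq f_0$ equals

$$-4+2j-(\nu(f_0)-2)\le j-2\le k-2.$$

Its terms are even and nonnegative, which leaves $O(r^{\lfloor k/2\rfloor-1})$ choices. The entry $\nu(f_0)$ is then determined by (1). ■

### 4.2 Heights

We now encode the pattern of part $i$ by an integer $z_i$, its *height*. Number the nodes of $X_i$ as $v_0,v_1$ or $v_0,v_1,v_2$, counterclockwise around $i$.

When turning counterclockwise around $v_l$, we meet the two sides of the edge $v_li$ in succession. We call them the *first* and the *second port* of part $i$ at $v_l$. Each port borders on an arc of $D$ at $v_l$. We give the first port the value $\varphi_l(z_i)$ and the second the value $\psi_l(z_i)$, where

$$
\begin{aligned}
&\varphi_l(z)=\psi_l(z)=z+l &&\text{if } |X_i|=2,\\
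&\varphi_l(z)=\Big\lfloor \frac{z+4l}{6}\Big\rfloor,\quad \psi_l(z)=\Big\lfloor \frac{z+4l+1}{6}\Big\rfloor &&\text{if } |X_i|=3.
\end{aligned}
$$

These functions are nondecreasing. They grow by 2 when $z$ grows by the *period* $p_i$, which is 2 in the first case and 12 in the second. The formulas give $\psi_{|X_i|}=\psi_0+2$.

Our convention is that *the arc at a port leaves $v_l$ if the value of the port is even, and enters $v_l$ otherwise*. For $|X_i|=2$ this yields the two directions of the arc. For $|X_i|=3$ it yields the following signs, and adding 6 to $z$ reverses all arcs.

| $z$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $(v_0,v_1,v_2)$ | $(+,+,-)$ | $(+,0,-)$ | $(+,-,-)$ | $(+,-,0)$ | $(+,-,+)$ | $(0,-,+)$ |

Thus the residues modulo $p_i$ correspond bijectively to the patterns on $X_i$.

The convention agrees with the construction of $D$. To see this, note that the first port at $v_l$ and the second port at $v_{l+1}$ border on the same corner of $I$ at $i$. Let $|X_i|=3$. If $z$ is even, then $\varphi_l=\psi_l$ for all $l$, so the ports describe the oriented star. If $z$ is odd, then $\psi_{l+1}-\varphi_l=1$ for all $l$, so the ports describe the oriented triangle.

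For both sizes of $X_i$, the following two differences lie in $\{0,1\}$ and have a meaning in $D$.

(a) $\psi_l-\varphi_l=1$ exactly if $D$ has a mixed angle at $v_l$ inside the triangle of part $i$.

(b) $\psi_{l+1}-\varphi_l=0$ exactly if $D$ has a non-mixed angle at the star centre $i$, between $v_l$ and $v_{l+1}$.

Let $A$ be the set of angles of $I$ at nodes of $W$. Suppose that $a\in A$ lies at $v$, between an edge $vi$ and its counterclockwise successor $vj$, where possibly $i=j$. Define

$$\Delta_a(z)=(\text{value of the first port of } j \text{ at } v)-(\text{value of the second port of } i \text{ at } v).$$

The angle $a$ is mixed if and only if $\Delta_a(z)$ is odd.

**Lemma 4** *Given $\nu\in\mathcal N$, one can in polynomial time either conclude that no tuple has profile $\nu$, or compute integers $c_a$ with the following property. The tuples with profile $\nu$ are exactly those encoded by the integer vectors $z\in[-30r,30r]^r$ with*

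$$0\le\Delta_a(z)+c_a\le1\qquad\text{for all } a\in A. \tag{2}$$ □

PROOF Let $\alpha_a\in\{0,1\}$ be the residue of $\Delta_a(z)$ modulo 2. Put $\gamma_a(z)=\alpha_a-\Delta_a(z)$, which is even.

*Step 1: the profile in terms of $\gamma$.* Around a node $v\in W$, the sum of the $\Delta_a$ is minus the sum of the differences (a) at $v$. Hence

$$\nu(v)=\sum_{a\text{ at }v}\gamma_a(z). \tag{3}$$

The boundary walk of a face $f$ alternates between angles in $A$ and corners at indices, say $d$ of each. Let $d'$ of these corners have $l=|X_i|-1$, and let $\delta$ be the sum of the differences (b) over all $d$ corners. Then

$$\sum_{a\text{ in }f}\Delta_a=2d'-\delta\qquad\text{and}\qquad \nu(f)=\Big(d-\sum_{a\text{ in }f}\alpha_a\Big)+(d-\delta).$$

With the even constant $\kappa_f=2d-2d'$, this gives

$$\nu(f)=\kappa_f-\sum_{a\text{ in }f}\gamma_a(z). \tag{4}$$

*Step 2: normalization.* Let $M$ be the plane multigraph on $\{1,\dots,r\}$ that has, for each $a\in A$, an edge drawn through $a$ between its two indices. It is connected because $I$ is. Its faces correspond to the elements of $\Lambda$, and the dual edge of $a$ joins the node and the face of $a$. Fix a spanning tree $T$ of $M$.

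Replacing each $z_i$ by $z_i+p_ih_i$ with $h_i\in\mathbb Z$ preserves the tuple and decreases $\gamma_a$ by $2(h_j-h_i)$. Every tuple therefore has a *normalized* encoding, with $0\le z_1<p_1$ and $\gamma_a(z)=0$ for all $a\in T$.

In such an encoding we have $|\Delta_a|\le1$ on $T$. All port values of part $i$ are within 2 of $2z_i/p_i$. So the numbers $2z_i/p_i$ differ by at most 5 along each edge of $T$, and $|z_i|\le30r$ follows.

*Step 3: the constants.* By planar duality, $A\setminus T$ forms a spanning tree of the dual of $M$. A function on the edges of a tree is determined by its sums at the nodes, as one sees by removing leaves. Hence at most one vector $c$ vanishes on $T$ and satisfies (3) and (4), in place of $\gamma$, for the given $\nu$. If there is none, no tuple has profile $\nu$. Otherwise $c$ is even, because $\nu$ and $\kappa$ are.

Since $c$ is even, (2) is equivalent to $\Delta_a+c_a=\alpha_a$ for all $a$, that is, to $\gamma(z)=c$. By (3) and (4), every solution of (2) has profile $\nu$. Conversely, the normalized encoding of a tuple with profile $\nu$ has $\gamma(z)=c$, by the uniqueness of $c$. ■

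### 4.3 Linear descriptions

**Theorem 2** *Fix $k\ge2$. Consider a planar splitting with $r$ parts and $|X|\le k$, and let $\varepsilon\in\{+,0,-\}^X$. Let $Q_\varepsilon$ be the convex hull of the vectors $(\chi(\sigma_1),\dots,\chi(\sigma_r))$ of the compatible tuples whose result has signs $\varepsilon$. Then $Q_\varepsilon$ has an extended formulation of size $O(r^{\lfloor k/2\rfloor+1})$.*

*If $|X|\le3$, the local polytope has an extended formulation of size $O(r^2)$. Both formulations can be computed in polynomial time.* □

PROOF Consider a vector $\nu\in\mathcal N$ whose zero entries are exactly the nodes $v$ with $\varepsilon_v\ne0$. For each such node and each part containing it, forbid the patterns in which its sign differs from $\varepsilon_v$. The tuples with profile $\nu$ and result signs $\varepsilon$ are then encoded by the solutions of (2) that avoid the forbidden residues.

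Put $L=30r$, and introduce variables $\theta_{i,h}$ for the statements "$z_i\ge h$", with

$$1=\theta_{i,-L}\ge\theta_{i,-L+1}\ge\dots\ge\theta_{i,L+1}=0.$$

Each inequality in (2) has the form $g(z_i)\le g'(z_j)$ with nondecreasing functions $g$ and $g'$. For $h\in[-L,L]$, let $h'$ be the least integer in $[-L,L]$ with $g'(h')\ge g(h)$, and let $h'=L+1$ if there is none. For binary $\theta$, the inequality is equivalent to

$$\theta_{i,h}\le\theta_{j,h'}\qquad\text{for all } h\in[-L,L].$$

A forbidden height $h$ of part $i$ is excluded by $\theta_{i,h}\le\theta_{i,h+1}$.

This system has $O(r^2)$ constraints. Each compares two variables or fixes one to 0 or 1. The matrix is therefore totally unimodular, and the solution set is the convex hull of its binary points. At these points,

$$\chi(\sigma_i)_\sigma=\sum_{h\text{ encodes }\sigma}(\theta_{i,h}-\theta_{i,h+1}),$$

which is linear in $\theta$. We thus have a formulation of size $O(r^2)$ for each profile. Lemma 3 and the theorem of Balas give the claim for $Q_\varepsilon$.

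If $|X|\le3$, a result $\sigma$ is determined by its sign vector $\varepsilon(\sigma)$. The local polytope is then the convex hull of the at most twelve polytopes $\{\chi(\sigma)\}\times Q_{\varepsilon(\sigma)}$. ■

A first consequence concerns networks whose terminals lie on the outer face.

**Definition 7** A network is *$k$-sided* if $G$ is connected and is given with a crossing-free drawing in a closed disc such that:

- all terminals lie on the boundary circle;
- the circle can be cut into at most $k$ intervals, in each of which the terminals are all sources, all sinks, or a single free node. □

The numbers of sources and sinks are not restricted, and $G^+$ need not be planar.

**Theorem 3** *For fixed $k\ge2$, the ASTS polytope of a $k$-sided network has an extended formulation of size $O(|E|^{\lfloor k/2\rfloor+1})$, computable in polynomial time.* □

PROOF For each interval that contains sources or sinks, place a new node outside the disc and join it to these terminals. Let $H$ be the resulting plane graph. Let $X$ consist of the new nodes and the free nodes. Then $|X|\le k$, and $X$ lies on the outer face.

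The ASTS orientations correspond to the admissible orientations of $(H,X)$ in which the new nodes have sign $+$ for intervals of sources and sign $-$ for intervals of sinks. If a node outside $X$ has degree one, there are none. Otherwise the single edges form a planar splitting of $(H,X)$. Apply Theorem 2 to each of the at most $3^k$ permitted sign vectors, take the convex hull of the union, and project onto $E$. ■

## 5 Planar networks without a compact formulation

We now show that the picture changes completely when a single edge separates the source from the sink.

**Theorem 4** *Given a graph $J$ with $n$ nodes and $m\ge1$ edges, one can construct in polynomial time a network $N$ with $O(nm)$ edges such that*

*(i) $N$ has one source, one sink and no free node,*

*(ii) $G$ is planar and $G^+$ has crossing number at most one, and*

*(iii) a face of $P(N)$ projects onto the stable set polytope of $J$.*

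*Moreover, one can compute an affine function with polynomially bounded integer coefficients whose maximum over $P(N)$ is the stability number of $J$.* □

PROOF Number the nodes of $J$ by $i=1,\dots,n$ and its edges by $j=1,\dots,m$.

*Step 1: the network.* For $i=0,\dots,n$, *column* $i$ consists of the nodes

$$S^i_1,R^i_1,T^i_1,\ \dots,\ S^i_m,R^i_m,T^i_m,$$

placed from bottom to top. The columns are arranged from left to right. Between columns $i-1$ and $i$ we place a vertical path, *wire* $i$. Its nodes, from bottom to top, are

$$a_1,b_1,c_1,d_1,e_1,f_1,g_1,h_1,\ a_2,\dots,h_{m-1},\ a_m,b_m,c_m,d_m,e_m,f_m.$$

We suppress the index $i$ on wire nodes. We write $S_j,R_j,T_j$ for the nodes of the column to the left of the wire, and $S'_j,R'_j,T'_j$ for those of the column to its right.

All edges outside the wires come with an intended direction, and we call them *fixed arcs*. Each wire receives the following fixed arcs, whenever both ends exist.

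| | left of the wire | right of the wire |
|---|---|---|
| chords | $a_j\to c_j$, $\ a_{j+1}\to g_j$ | $d_j\to f_j$, $\ h_j\to f_j$ |
| supply | $a_j\to S_j$ | $S'_j\to b_j$, $\ S'_{j+1}\to h_j$, $\ S'_1\to a_1$ |
| row | $R_j\to e_j$ | $b_j\to R'_j$ |
| drain | $e_j\to T_j$, $\ g_j\to T_j$, $\ f_m\to T_m$ | $T'_j\to f_j$ |
| bypass, only if $i$ is not an end of edge $j$ | $R_j\to c_j$ | $d_j\to R'_j$ |

In columns $0$ and $n$, we join consecutive nodes by fixed arcs pointing upwards. Finally we add the fixed *return arc* $T^n_m\to S^0_1$. The source is $S^n_1$, the sink is $T^0_m$, and all other nodes are transshipment nodes. This gives (i).

The chords on the left cover only nodes $b_j$ and $h_j$, which have no edge on that side. The chords on the right cover only nodes $e_j$ and $g_j$, which have no edge on that side. On each side, the edges between wire and column respect the two vertical orders. So the network without the return arc is drawn in a rectangle without crossings. The nodes $S^0_1,S^n_1,T^n_m,T^0_m$ appear on its boundary in this cyclic order. Drawing the return arc outside the rectangle shows that $G$ is planar. The path $S^n_1,s,t,T^0_m$ of $G^+$ can be added with one crossing, on the return arc. This gives (ii).

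*Step 2: the face.* A wire is in *state 0* if it is oriented, for all $j$, as

$$a_j\leftarrow b_j\to c_j\to d_j\to e_j\leftarrow f_j\leftarrow g_j\to h_j\leftarrow a_{j+1}.$$

It is in *state 1* if all these arcs are reversed. We take state 1 and the fixed arcs as the reference directions.

Let $P_1$ be the face of $P(N)$ on which all fixed arcs have their intended direction. Consider an inner node of a wire, and let $x'$ and $x''$ be the variables of its two wire edges. We claim that one of the combinations $(x',x'')=(0,1)$ and $(1,0)$ does not occur at any vertex of $P_1$.

- At a node $a_j$, $c_j$, $d_j$ or $f_j$, both wire edges enter in one of these combinations, and both leave in the other. The fixed arcs at this node either all enter or all leave. So one combination violates the condition for a transshipment node.
- At a node $b_j$, $e_j$, $g_j$ or $h_j$, the two combinations are the two directed paths through the node. Its neighbours on the wire are joined by a chord. So one combination creates a directed triangle.

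Hence, at every inner node of a wire, one of the inequalities $x'\le x''$ and $x''\le x'$ is valid for $P_1$. Let $P_2$ be the face of $P_1$ on which all these inequalities are tight. Its vertices are the ASTS orientations that contain the fixed arcs and put every wire into state 0 or state 1.

For $\xi\in\{0,1\}^n$, let $D_\xi$ be the orientation that contains the fixed arcs and has wire $i$ in state $\xi_i$. To prove (iii), we show that $D_\xi$ is an ASTS orientation if and only if $\xi$ is the vector of a stable set.

*Step 3: the node conditions hold for every $\xi$.* Every column node other than the source and the sink has a fixed in-arc and a fixed out-arc. The same holds for the nodes $b_j,e_j,g_j,h_j$ and for the ends $a_1,f_m$ of each wire. In both states, the wire passes through each of its remaining nodes. The source has a fixed out-arc and the sink has a fixed in-arc.

*Step 4: a set that is not stable gives a cycle.* A wire in state 1 provides the path

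$$R_j\to e_j\to d_j\to c_j\to b_j\to R'_j.$$

A wire in state 0 that has a bypass provides the path $R_j\to c_j\to d_j\to R'_j$. If both ends of edge $j$ are in state 1, we thus obtain a directed path from $R^0_j$ to $R^n_j$. Column $n$, the return arc and column $0$ complete it to a directed cycle.

*Step 5: a stable set gives no cycle.* For each $j$, divide the nodes of each wire into three ordered groups, omitting nodes that do not exist.

| | supply group $j$ | row group $j$ | drain group $j$ |
|---|---|---|---|
| state 0 | $b_j,a_j$ | $c_j,d_j$ | $g_j,h_j,f_j,e_j$ |
| state 1 | $h_{j-1},a_j$ | $e_j,d_j,c_j,b_j$ | $f_j,g_j$ |

Writing $[i]$ for the supply, row or drain group $j$ of wire $i$, respectively, form the lists

$$
\begin{aligned}
\mathcal S_j&=(S^n_j,[n],S^{n-1}_j,\dots,S^1_j,[1]),\\
\mathcal R_j&=(R^0_j,[1],R^1_j,\dots,[n],R^n_j),\\
\mathcal T_j&=([n],T^{n-1}_j,\dots,T^1_j,[1],T^0_j).
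\end{aligned}
$$

These lists partition all nodes except the $S^0_j$ and the $T^n_j$.

Comparing the two tables shows that every arc with both ends in one list points forward in that list. It stays within a group or joins a group to a neighbouring column node. The arcs at wire nodes that run between different lists are the following.

| | $\mathcal S_j$ to $\mathcal R_j$ | $\mathcal R_j$ to $\mathcal T_j$ | $\mathcal S_{j+1}$ to $\mathcal T_j$ |
|---|---|---|---|
| state 0 | $a_jc_j,\ b_jc_j,\ b_jR'_j$ | $R_je_j,\ d_je_j,\ d_jf_j$ | $a_{j+1}g_j,\ a_{j+1}h_j,\ S'_{j+1}h_j$ |
| state 1 | $a_jc_j,\ a_jb_j,\ S'_jb_j$ | $e_jT_j,\ e_jf_j,\ d_jf_j$ | $a_{j+1}g_j,\ h_jg_j,\ h_jf_j$ |

The only other arcs at wire nodes lead from $\mathcal S_j$ to $S^0_j$ and from $T^n_j$ to $\mathcal T_j$.

Since the set is stable, edge $j$ has an end $i$ in state 0. Cut $\mathcal R_j$ directly after $R^{i-1}_j$ into a left part $\mathcal R_j^{\mathrm{left}}$ and a right part $\mathcal R_j^{\mathrm{right}}$. Wire $i$ is in state 0 and has no bypass in row $j$, so no arc joins the two parts. Now order all nodes as follows:

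$$\text{first }\ \mathcal S_j,\ \mathcal R_j^{\mathrm{right}},\ T^n_j\ \text{ for } j=1,\dots,m,\qquad\text{then }\ S^0_j,\ \mathcal R_j^{\mathrm{left}},\ \mathcal T_j\ \text{ for } j=1,\dots,m.$$

All arcs considered above point forward in this order. So do the arcs within columns $0$ and $n$, and the return arc. Thus $D_\xi$ is acyclic. Projecting $P_2$ onto the lowest edge of each wire now proves (iii).

*Step 6: the objective.* Let $\Phi_0$ be the sum of the variables of the lowest wire edges. Let $\Phi_1$ be the number of reversed fixed arcs, and let $\Phi_2$ be the total slack of the inequalities of Step 2. These are affine functions of $x$. At every vertex of $P(N)$ we have $\Phi_2\ge-8nm$, and $\Phi_2\ge0$ if $\Phi_1=0$. Therefore

$$\Phi_0-(n+1)\Phi_2-(n+1)(8nm+1)\Phi_1$$

is negative at every vertex outside $P_2$. At a vertex of $P_2$, it equals the size of the corresponding stable set. ■

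**Remark 2** The difficulty is not caused by physically meaningless orientations. With one source, one sink and no free node, every ASTS orientation comes from a potential-driven flow for suitable resistances (cf. [HP22]). Indeed, every arc lies on a directed source-sink path, so the demand can be routed by a flow $q$ that is positive on all arcs. Choose potentials $\pi$ that decrease strictly along the arcs. The resistances $\beta_{uv}=(\pi_u-\pi_v)/q_{uv}^2$ are then positive and satisfy $\pi_u-\pi_v=\beta_{uv}\,q_{uv}|q_{uv}|$. □

## 6 The dichotomy for minor-closed classes

The *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each neighbouring bag completed to a clique. We use the following theorem of Robertson and Seymour [RS93], in the algorithmic form of Demaine et al. [DHN⁺04].

**Structure theorem** *For every graph $K$ of crossing number at most one there is a constant $w$ with the following property. Every graph without a $K$-minor has a tree decomposition in which neighbouring bags share at most three nodes, and every torso is planar or has treewidth at most $w$. For fixed $K$, such a decomposition can be computed in polynomial time.* □

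We may assume $w\ge3$. We call a splitting *small* if it has two parts and $|W|\le w+1$.

**Lemma 5** *Fix $K$ as above. Suppose that $G^+$ has no $K$-minor and that $N$ has an ASTS orientation. Then one can compute in polynomial time a decomposition of $(G^+-st,\{s,t\})$ in which every splitting is small, or is planar with $|X|\le3$.* □

PROOF We modify the tree decomposition of $G^+$ in four steps.

1. While some planar torso has a triangle whose removal disconnects it, split its bag into two bags that share this triangle. Each old neighbour meets the bag in a clique, so it can be attached to one of the two. The new torsos are subgraphs of the old one. A split preserves the sum of $|B|-3$ over the bags $B$ and creates bags with at least four nodes, so there are polynomially many splits. Afterwards, every triangle of a planar torso bounds a face in any plane drawing of that torso.
2. Replace each bag with a nonplanar torso by a tree decomposition of that torso of width at most $w$. Attach each old neighbour to a bag that contains the common clique.
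3. Add a leaf bag $\{s,t\}$ and make it the root. This changes no torso, since $st$ is an edge of $G^+$.
4. Call a bag *large* if it has more than $w+1$ nodes. For each large bag $B$ and each set $Y$ in which $B$ meets a neighbour, insert a new bag $Y$ adjacent to $B$. Reattach to it all neighbours that meet $B$ in exactly $Y$.

Now every large bag has a planar torso in which all triangles bound faces. Its neighbours meet it in pairwise distinct cliques with at most three nodes.

Let $H=G^+-st$. For a nonempty set $F\subseteq E(H)$, let $\partial F$ be the set of nodes of $F$ that lie in $\{s,t\}$ or on an edge of $E(H)\setminus F$. We regard $F$ as a piece with boundary $\partial F$. Every partition of $F$ is then a splitting. By Remark 1, each of these pieces has an admissible orientation. By Lemma 1(ii), $|\partial F|\ge2$, and $F$ is connected if $|\partial F|\le3$.

Assign each edge of $H$ to a bag that contains both its ends. Let $F_B$ be the set of edges assigned to $B$ or to its descendants. If $B$ has a parent, then $\partial F_B$ lies in the intersection of $B$ with the parent. The set $F_B$ is partitioned into the single edges assigned to $B$ and the nonempty sets $F_{B'}$ of the children $B'$. All these parts have their boundary in $B$. If there is at most one part, there is nothing to do.

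If $B$ is not large, we unite the parts one at a time. Each union again has its boundary in $B$, so this gives a sequence of small splittings.

If $B$ is large, we use the partition as one splitting, with $X=\partial F_B$. The set $X$ and the boundaries of all parts are cliques of the torso with two or three nodes. The incidence graph is connected because $F_B$ is.

To draw the incidence graph, start from a plane drawing of the torso. For each part, and also for $X$, add a node adjacent to the corresponding clique. Place it next to the edge if the clique has two nodes. Place it in a face bounded by the triangle if the clique has three nodes. These triangles are pairwise distinct, so no crossings arise. Now delete the edges of the torso, its unused nodes, and the node added for $X$. What remains is a plane drawing of the incidence graph with $X$ on one face, which we take as the outer face. ■

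We can now prove the main result.

**Theorem 5** *Let $\mathcal C$ be a minor-closed class of graphs, and consider the networks $N$ with $G^+\in\mathcal C$.*

*(i) Suppose that some graph of crossing number at most one is not in $\mathcal C$. Then $P(N)$ has an extended formulation of size $O(|E|^2)$, where the constant depends on $\mathcal C$. It can be computed in polynomial time. In particular, linear functions can be optimized over the ASTS orientations in polynomial time.*

*(ii) Suppose that $\mathcal C$ contains all graphs of crossing number at most one. Then, for an infinite family of these networks, every extended formulation of $P(N)$ has size $2^{\Omega(\sqrt{|E|}/\log|E|)}$. Moreover, linear optimization over $P(N)$ is strongly NP-hard. Both statements hold already for planar networks with one source, one sink and no free node.* □

PROOF (i) Let $K\notin\mathcal C$ have crossing number at most one. Then $G^+$ has no $K$-minor. Whether an ASTS orientation exists can be tested in polynomial time, by applying the block characterization of [BH20, Theorem 1] to each component. So we may assume that one exists.

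Take the decomposition of Lemma 5. The local polytope of a small splitting has boundedly many vertices, and hence a formulation of bounded size. The local polytope of a planar splitting with $r$ parts has a formulation of size $O(r^2)$ by Theorem 2.

The decomposition has $|E(G^+)|-1\le5|E|$ leaves, and each inner node has at least two children. Thus the numbers $r$ sum to at most $10|E|$, and the system of Theorem 1 has size $O(|E|^2)$. Fix the pattern of the root to be the arc from $s$ to $t$, and project onto the leaves that belong to $E$. By Theorem 1 and Remark 1, the projection is $P(N)$.

(ii) The networks of Theorem 4 have $G^+\in\mathcal C$. Strong NP-hardness follows from the last statement of that theorem.

Göös, Jain and Watson [GJW18, Theorem 1 and the remark following it] give a family of $n$-node graphs of bounded degree whose stable set polytopes require extended formulations of size $2^{\Omega(n/\log n)}$. For these graphs our networks have $|E|=O(n^2)$. The bound follows from Theorem 4(iii). ■

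The same results settle the case in which only the network itself is restricted and the terminals may lie anywhere.

**Corollary 1** *Let $\mathcal C$ be a minor-closed class, and consider the networks with $G\in\mathcal C$. If $\mathcal C$ has bounded treewidth, the conclusions of Theorem 5(i) hold. Otherwise, those of Theorem 5(ii) hold.* □

PROOF If $\mathcal C$ has treewidth at most $w$, then $G^+$ has treewidth at most $w+2$. The graphs of treewidth at most $w+2$ form a minor-closed class that omits a planar grid, so Theorem 5(i) applies. If $\mathcal C$ has unbounded treewidth, it contains all planar graphs [RS86], and hence the graphs $G$ of Theorem 4. ■

## 7 Exploiting the formulations algorithmically

For a region covered by Theorem 3 or Theorem 5(i), our formulation can replace the configuration constraints (17) of [BH20]. Its projection onto the direction variables is $P(N)$. It therefore gives the same linear relaxation as selecting from the complete list of ASTS orientations. No further integer variables are needed, since every binary point of $P(N)$ is an ASTS orientation.

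Edges whose direction is known from preprocessing are handled by fixing their variables. This selects a face of $P(N)$, so the description stays exact. In particular, it excludes cycles that pass through several undetermined components of the region. That is condition (ii) of [BH20, Theorem 3], which the model implemented there does not enforce.

For the same regions, linear programming decides in polynomial time whether given directions extend to an ASTS orientation, and which further directions they force.

## 8 Conclusions and further work

For minor-closed classes of extended graphs, the convex hull of the ASTS orientations has a polynomial-size description exactly when the class omits a graph of crossing number at most one. In that case quadratic size suffices. Beyond this limit, no exact linear description is compact in general, even for planar networks with two terminals.

The lower bound concerns exact descriptions and does not rule out useful weaker relaxations. Real networks with many interior sinks will often meet our conditions only region by region, and we have not tested the formulations computationally. We also leave open whether the exponent in Theorem 3 must grow with $k$.
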